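# Row or Column Correlation? Sharp Detection Limits under Sparse Kronecker Structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leng and Pan (2018) estimate the sparse factors of a Kronecker covariance $\Psi\otimes\Sigma$ from $n$ matrices of size $p\times q$, and recover $\Sigma$ as if $nq$ independent vectors were available. We determine how far their guarantee can be improved for deciding whether $\Sigma$ is diagonal. We consider centred Gaussian data with unit variances, eigenvalues bounded above and below, and $\log p\asymp\log q$. The factors have on average at most $d_\Sigma\ge1$ and $d_\Psi\ge1$ nonzero off-diagonal entries per row. For $n=1$, the minimax separation in squared Frobenius norm is of exact order
$$\frac pq\,\min\Big\{\sqrt{d_\Sigma},\ \frac{d_\Psi}{\log(ed_\Psi)},\ \sqrt q\Big\},$$
whereas it is $p/q$ for every fixed $n\ge2$. When $n=1$ and exactly one factor is non-diagonal, identifying that factor needs a squared signal larger, by the order $\min(d_\Sigma,d_\Psi)^{1/2}$, than detecting the dependence. The lower bounds rest on sparse priors under which row correlation imitates column correlation.

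*Keywords:* Correlation matrix, Kronecker structure, Matrix data, Minimax testing, Sparsity.

## 1. Introduction

Matrix observations are commonly modelled by a separable covariance. Let $X_1,\dots,X_n\in\mathbb R^{p\times q}$ be independent copies of a centred matrix $X$ with
$$\mathrm{var}(\mathrm{vec}(X))=\Gamma=\Psi\otimes\Sigma ,$$
where $\Sigma$ describes the rows and $\Psi$ the columns. Leng and Pan (2018) estimate both factors under sparsity. If the row correlation matrix $R^\Sigma$ has $s_\Sigma$ nonzero off-diagonal entries, their Theorem 1 gives, with high probability,
$$\|\widehat R^\Sigma-R^\Sigma\|_F^2\le C(s_\Sigma+1)\frac{\log p}{nq}.\tag{1}$$
The bound allows fixed $n$, and does not involve the sparsity of $\Psi$. They interpret $nq$ as an effective sample size.

The most basic conclusion to draw from such a fit is whether a factor is diagonal. Their neuroimaging example raises this question: a test rejects a diagonal $\Gamma$, several sparse estimators nevertheless return one, and the Kronecker fit is then used to locate the dependence. Write $s_\Sigma=pd_\Sigma$ and measure the signal by
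$$\Delta_\Sigma=\frac qp\|R^\Sigma-I_p\|_F^2 .$$
For fixed $n$, (1) detects $R^\Sigma\neq I_p$ once $\Delta_\Sigma\gg d_\Sigma\log p$. With independent columns, the optimal test needs only $\Delta_\Sigma\gg1$ (Cai and Ma, 2013).

This paper finds the true threshold, up to constants, under the assumptions in the abstract. It is $1$ for fixed $n\ge2$, and for $n=1$ it is
$$\delta_*=\min\Big\{\sqrt{d_\Sigma},\ \frac{d_\Psi}{\log(ed_\Psi)},\ \sqrt q\Big\}.\tag{2}$$
Thus, for one matrix with $d_\Sigma=d_\Psi=d$, the requirement $d\log p$ can be lowered to $\sqrt d$ and no further. The loss against independent columns can be a power of the dimension, and it depends on the sparsity of the nuisance factor.

The underlying difficulty was identified by Efron (2009). He observed that the identity $\|XX^{\mathsf T}\|_F=\|X^{\mathsf T}X\|_F$ disqualifies the usual sum-of-squares statistic. For dense inverse Wishart factors, an exact confounding is contained in the two mixture representations of the matrix $t$ distribution (Dickey, 1967). Further tests were proposed by Muralidharan (2010) and Pan et al. (2014). The closest optimality result is that of Chen and Liu (2018). Under weak sparsity and $p\lesssim q$, they give a rate-optimal test for separation in the largest entry, and there the unknown factor costs nothing in rate. We know of no earlier sharp result for Frobenius separation with an unknown sparse factor.

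The first two terms in (2) have counterparts in the Gaussian sequence model with unknown noise level. They correspond to signal detection (Carpentier and Verzelen, 2019) and to variance estimation (Comminges et al., 2021). Here two such problems are coupled, because the signal in each Gram matrix sets the noise level in the other, and both Gram matrices come from the same data. Our lower bound uses moment matching, as in Lepski et al. (1999). The new step is an interpolation that transfers variance from a sparse prior on one factor to a sparse prior on the other, while controlling the law of the entire matrix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $m=\min(p,q)$. The rows of $X$ are $x_1,\dots,x_p\in\mathbb R^q$ and its columns are $\xi_1,\dots,\xi_q\in\mathbb R^p$. For a random vector, $\mathrm{Var}\,Y=E\|Y-EY\|^2$. Positive constants $c,C$ may change between occurrences.

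Section 2 defines the tests, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2. Kronecker-structured testing

**Condition (A).** $\mathrm{vec}(X)\sim N(0,\Psi\otimes\Sigma)$, where $\Sigma=(\sigma_{uv})$ and $\Psi=(\psi_{jk})$ are unknown correlation matrices.

We test $\Sigma=I_p$ from one matrix by combining four statistics. The first two read $\|\Sigma\|_F^2$ from the noise level of $X^{\mathsf T}X$. One uses its diagonal:
$$T_1=\frac1{2pq}\sum_{j}(\|\xi_j\|^2-p)^2-1 .$$
The other is an empirical characteristic function, a device used for null distributions by Jin and Cai (2007). With $\omega^2=\frac12\log(e^2d_\Psi)$, $t=\omega/\sqrt p$ and $g_0=(1+t^2)^{-p/2}$, let
$$T_2=\frac1{q(q-1)}\sum_{j\ne k}\cos(t\,\xi_j^{\mathsf T}\xi_k)-\frac2q\sum_j e^{-t^2\|\xi_j\|^2/2}.$$

The third statistic targets $\sum_{u\neq v}\sigma_{uv}^4$. Power sums of covariances are used for independent samples by He et al. (2021), but here the unknown $\Psi$ must be removed. Use a uniform random permutation to form $\lfloor p/2\rfloor$ disjoint pairs of rows $(u_j,u_j')$, and put
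$$z_j=x_{u_j}+\mathrm i\,x_{u_j'},\qquad g_{jl}=z_j^{\mathsf T}z_l/\sqrt q,\qquad T_3=\mathrm{Re}\sum_{j\ne l}g_{jl}^4 .$$
There is no complex conjugation in $g_{jl}$. When $\Sigma=I_p$, the $z_j$ are independent and circularly symmetric, so $ET_3=0$ for every $\Psi$.

The last statistic catches rows that are correlated with a large fraction of the others. Let
$$y_u=\frac1{pq}\sum_{v\ne u}(x_u^{\mathsf T}x_v)^2,\qquad \hat b=\frac1{2pq}\sum_u(\|x_u\|^2-q)^2,\qquad \widehat\Psi=\frac1pX^{\mathsf T}X,$$
and let $\bar y$ be the average of the $y_u$. Define
$$T_4=\begin{cases}\sum_u\{y_u-(1-1/p)\hat b\}^2,&p\le q,\\[2pt] \sum_u(y_u-\bar y)^2-2pq^{-2}\,\mathrm{tr}\,\widehat\Psi^4,&q<p<q^2,\\[2pt] 0,&p\ge q^2.\end{cases}$$

For suitable constants $C_1,\dots,C_4$, the combined test rejects if any of the following holds:
$$T_1>C_1/\sqrt q,\qquad T_2<-g_0(1+C_2d_\Psi/q),\qquad T_3>C_3p,\qquad T_4>C_4.\tag{3}$$
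It runs in polynomial time and does not use $d_\Sigma$.

## 3. Theory

Fix $M\ge2$ and $\kappa\ge1$. Let $\mathcal R_p(d)$ be the set of $p\times p$ correlation matrices with eigenvalues in $[1/M,M]$ and at most $dp$ nonzero off-diagonal entries.

**Condition (B).** $\Sigma\in\mathcal R_p(d_\Sigma)$ and $\Psi\in\mathcal R_q(d_\Psi)$, where $1\le d_\Sigma\le p$ and $1\le d_\Psi\le q$.

**Condition (C).** $p\le q^\kappa$ and $q\le p^\kappa$.

The *risk* of a possibly randomized test is the sum of its worst-case errors of the two types. In each statement, $\eta\in(0,1)$ is arbitrary and $m\ge m_0$. The constants $c,C,m_0$ depend only on $(\eta,M,\kappa)$, and in Proposition 1 also on $n$. Consider
$$H_0:\ \Sigma=I_p\qquad\text{against}\qquad H_1(\delta):\ \Delta_\Sigma\ge\delta,\tag{4}$$
with $\Psi$ unknown under both hypotheses.

**Theorem 1.** *Assume Conditions (A)–(C) and $n=1$, and let $\delta_*$ be as in (2).*

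*(i) If $\delta\le c\delta_*$, every test for (4) has risk at least $1-\eta$.*

*(ii) If $\delta\ge C\delta_*$, the test (3) has risk at most $\eta$.*

Conditions (A)–(C) describe a submodel of that of Leng and Pan. Part (i) therefore also holds in their model, where variances are unknown and entries need not be Gaussian. It limits covariance selection as well. An estimator that reliably returns a diagonal matrix when $\Sigma$ is diagonal must usually return one for some $(\Sigma,\Psi)$ with $\Delta_\Sigma\ge c\delta_*$.

We next suppose that exactly one factor is non-diagonal, and ask which. Put $\Delta_\Psi=(p/q)\|\Psi-I_q\|_F^2$ and
$$H_{\rm row}(\delta):\ \Psi=I_q,\ \Delta_\Sigma\ge\delta,\qquad\quad H_{\rm col}(\delta):\ \Sigma=I_p,\ \Delta_\Psi\ge\delta .$$

**Theorem 2.** *Assume Conditions (A)–(C) and $n=1$, and let $d=\min(d_\Sigma,d_\Psi)$. If $\delta\le c\sqrt d$, every test of $H_{\rm row}(\delta)$ against $H_{\rm col}(\delta)$ has risk at least $1-\eta$. If $\delta\ge C\sqrt d$, some test has risk at most $\eta$. In contrast, $\Gamma=I_{pq}$ can be tested against $H_{\rm row}(\delta)\cup H_{\rm col}(\delta)$ with risk at most $\eta$ as soon as $\delta\ge C$.*

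In the range $1\ll\delta\ll\sqrt d$, dependence is thus detected reliably, yet no procedure assigns it to rows or columns better than a coin toss in the worst case. For comparison, a second matrix restores the rate of Cai and Ma (2013) for independent columns.

**Proposition 1.** *Assume Conditions (A)–(C) and fix $n\ge2$. The smallest risk for (4) is at least $1-\eta$ if $\delta\le c$, and at most $\eta$ if $\delta\ge C$.*

For example, let $p=q$ and allow a fixed fraction of the entries of each factor to be nonzero. Uniform detection then requires $\|\Sigma-I_p\|_F^2$ of order $\sqrt p$ with one matrix, and of order $1$ with two.

## 4. Conclusion

For deciding whether a sparse Kronecker factor is diagonal, the effective sample size $nq$ gives the right rate for fixed $n\ge2$. For $n=1$ it is too optimistic by the factor $\delta_*$. Our upper bounds use normality and known variances, and we do not claim that (2) is attainable without them. We have also not treated factors with fewer nonzero off-diagonal entries than rows as a separate class.

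## Appendix A: Lower bounds

The argument has three steps.

1. We bound the total variation of a signed measure by a norm of its Laplace transform.
2. We compare mixtures over compound Poisson priors, first for Kronecker sums and then for Kronecker products.
3. We choose the jumps so that the row and column contributions nearly cancel.

Here $C$ is absolute, and $o(1)$ is uniform as $m\to\infty$ under (C). Matrices in $\mathbb R^{p\times q}$ are identified with their vectorizations.

For an entire function $P(T)=\sum_\alpha P_\alpha T^\alpha$, define the Fischer norm
$$N_r(P)^2=\sum_\alpha r^{|\alpha|}\alpha!\,P_\alpha^2 .$$
Series without common monomials are orthogonal, and $N_r$ is multiplicative over factors in disjoint variables. For a symmetric tensor $A$ of order $k$, we have $N_r(\langle A,T^{\otimes k}\rangle)^2=r^kk!\|A\|_F^2$. Hence, for a linear map $L$,
$$N_r(P\circ L)\le N_{r\|L\|^2}(P).\tag{5}$$

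**Lemma 1.** *Suppose a finite signed measure $\lambda$ has Laplace transform $P(T)\exp(\langle T,\Gamma T\rangle/2)$, with $\Gamma\succeq I/2$. Then $|\int\phi\,d\lambda|\le N_2(P)$ whenever $|\phi|\le1$.*

*Proof of Lemma 1.* Assume $N_2(P)<\infty$, and let $\varphi$ be the $N(0,I/2)$ density. The Hermite polynomials $(-\partial)^\alpha\varphi/\varphi$ are orthogonal in $L^2(\varphi)$, with squared norms $2^{|\alpha|}\alpha!$. So $f=\sum_\alpha P_\alpha(-\partial)^\alpha\varphi$ satisfies $\int|f|\le N_2(P)$, and its Laplace transform is $P(T)e^{\|T\|_F^2/4}$. Therefore $\lambda$ is the convolution of $f$ with $N(0,\Gamma-I/2)$, which does not increase total variation. ∎

Let $e=\{u,v\}$ range over pairs of rows and $f=\{j,k\}$ over pairs of columns. Let $E_e$ and $E_f$ be the symmetric matrices with ones in the two corresponding off-diagonal positions and zeros elsewhere. Put
$$a_e=(TT^{\mathsf T})_{uv},\qquad b_f=(T^{\mathsf T}T)_{jk},\qquad \chi_{ef}=T_{uj}T_{vk}+T_{uk}T_{vj}.$$
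These are half the quadratic forms of $I\otimes E_e$, $E_f\otimes I$ and $E_f\otimes E_e$.

The multinomial theorem gives $N_r(a_e^k/k!)^2=r^{2k}\binom{q+k-1}{k}$, and so $N_r(e^{xa_e})^2=(1-r^2x^2)^{-q}$. Write $J_x(a)=(\cosh(xa)-1)/x^2$. For $r\le8$, $0<|x|\le q^{-1/4}$ and large $q$, Taylor's theorem applied to $z\mapsto(1-z)^{-q}$ yields
$$N_r(\cosh xa_e)+\frac1{\sqrt q}N_r\Big(\frac{\sinh xa_e}{x}\Big)+\frac1qN_r(J_x(a_e))\le Ce^{64qx^2}.\tag{6}$$
The same holds for $b_f$ with $p$ in place of $q$. Likewise $N_r(\chi_{ef}^k/k!)^2=r^{2k}(k+1)$.

Fix $0<\delta\le\sqrt m$ and let $\varepsilon=\delta/(pq)$. A *row measure* is a symmetric, finitely supported, nonnegative measure $\nu$ on $\{0<|x|\le q^{-1/4}\}$ such that
$$\nu(\mathbb R)\le1,\qquad \int x^2e^{64qx^2}\nu(dx)\le e^{64}\varepsilon .$$
Let $W_\nu=\sum_ew_eE_e$, where the $w_e$ are independent compound Poisson variables with jump measure $\nu$. A *column measure* $\mu$ and the matrix $V_\mu=\sum_fv_fE_f$, independent of $W_\nu$, are defined by exchanging $p$ and $q$.

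For $0\le s\le1$ put
$$\Gamma_s(W,V)=I+I\otimes W+V\otimes I+s\,V\otimes W .$$
Then $\Gamma_1=(I+V)\otimes(I+W)$, and $\Gamma_s\succeq I/2$ on $\mathcal G=\{\|W\|,\|V\|\le1/4\}$. For a test $\phi$, let
$$\Phi_s(W,V)=1_{\mathcal G}\int\phi\,dN(0,\Gamma_s(W,V)).$$

**Lemma 2.** *Let $\nu$ be a row measure and $\mu_0,\mu_1$ be column measures, and put*
$$P=\sum_e\int(e^{xa_e}-1)\,\nu(dx)-\sum_f\int(e^{yb_f}-1)\,(\mu_0-\mu_1)(dy).$$
*Both $(W_\nu,V_{\mu_1})$ and $(0,V_{\mu_0})$ lie in $\mathcal G$ with probability $1-o(1)$, and for every test,*
$$|E\Phi_1(W_\nu,V_{\mu_1})-E\Phi_1(0,V_{\mu_0})|\le N_2(P)+C\delta^2/m+o(1).$$

*Proof of Lemma 2.* For independent symmetric random matrices $Y_e$ and $h>0$, Theorem 3.6 of Tropp (2012) gives
$$\Pr\Big\{\lambda_{\max}\Big(\sum Y_e\Big)\ge z\Big\}\le e^{-hz}\,\mathrm{tr}\exp\Big(\sum\log Ee^{hY_e}\Big).$$
Here $\log Ee^{hw_eE_e}=E_e^2\int(\cosh hx-1)\,d\nu$ and $\sum_eE_e^2=(p-1)I$. For $h=q^{1/4}$ we have $p\int(\cosh hx-1)\,d\nu\le C\delta/\sqrt q\le C$. The same argument applies to $-W$ and $\pm V$. Thus, for any row and column measures, $\mathcal G'=\{\|W\|,\|V\|\le1/8\}$ fails with probability at most $C(p+q)e^{-m^{1/4}/8}$. By (C), this is smaller than every power of $1/(pq)$. Adding one jump to each of $W$ and $V$ takes $\mathcal G'$ into $\mathcal G$.

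*Kronecker sums.* For $0\le t\le1$, let $(W,V)$ have jump measures $t\nu$ and $(1-t)\mu_0+t\mu_1$. These are again row and column measures. A Poisson variable $Z$ with mean $\lambda$ satisfies $\partial_\lambda Eg(Z)=E\{g(Z+1)-g(Z)\}$. Hence $\partial_tE\Phi_0(W,V)$ is the expectation of
$$\sum_e\int\{\Phi_0(W+xE_e,V)-\Phi_0(W,V)\}\,\nu(dx)-\sum_f\int\{\Phi_0(W,V+yE_f)-\Phi_0(W,V)\}\,(\mu_0-\mu_1)(dy).$$
On $\mathcal G'$, this is the integral of $\phi$ against a signed measure with Laplace transform $P(T)\exp(\langle T,\Gamma_0T\rangle/2)$. Lemma 1 bounds it by $N_2(P)$. Off $\mathcal G'$, it is at most $p^2+q^2$ in absolute value. Therefore
$$|E\Phi_0(W_\nu,V_{\mu_1})-E\Phi_0(0,V_{\mu_0})|\le N_2(P)+o(1).$$

*From sums to products.* Since $\Phi_0(0,V)=\Phi_1(0,V)$, it remains to bound $\partial_sE\Phi_s(W,V)$ for $(W,V)=(W_\nu,V_{\mu_1})$. We have $\partial_s\Phi_s=\sum_{e,f}w_ev_fD_{ef}(W,V)$. Here $D_{ef}$ is $1_{\mathcal G}$ times the derivative of $\Gamma\mapsto\int\phi\,dN(0,\Gamma)$ at $\Gamma_s$ in the direction $E_f\otimes E_e$. Lemma 1 gives $|D_{ef}|\le N_2(\chi_{ef})\le C$. By the Poisson identity $E\{Zg(Z)\}=\lambda Eg(Z+1)$,
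$$\partial_sE\Phi_s=E\sum_{e,f}\iint xy\,D_{ef}(W+xE_e,V+yE_f)\,\nu(dx)\mu_1(dy).$$
The complement of $\mathcal G'$ contributes $o(1)$. On $\mathcal G'$, apply Lemma 1 with $\Gamma=\Gamma_s(W,V)$. The multiplier of the Gaussian transform is $(\sum_{e,f}R_{ef})\circ L$, where
$$LT=\big(T,\ T(I+sV)^{1/2},\ (I+sW)^{1/2}T\big),\qquad\|L\|^2\le4,$$
$$R_{ef}(T',T'',T''')=\iint xy\,\chi\,e^{xa+yb+sxy\chi}\,\nu(dx)\mu_1(dy),$$
and $\chi=\chi_{ef}(T')$, $a=a_e(T'')$, $b=b_f(T''')$. Both measures are symmetric, so the integrand may be replaced by
$$x^2y^2\Big\{\frac{\sinh xa}{x}\,\frac{\sinh yb}{y}\,\chi\cosh(sxy\chi)+\cosh(xa)\cosh(yb)\,\frac{\chi\sinh(sxy\chi)}{xy}\Big\}.$$
The factors involving $\chi$ have bounded $N_8$ norm, because $|xy|=o(1)$. By (6) and multiplicativity, $N_8(R_{ef})\le C\varepsilon^2\sqrt{pq}$.

In each monomial of $R_{ef}$, the variables from $T'$ occupy exactly the rows $e$ and the columns $f$. The $R_{ef}$ are therefore orthogonal. Using (5),
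$$|\partial_sE\Phi_s|\le C\,pq\,\varepsilon^2\sqrt{pq}+o(1)\le C\delta^2/m+o(1).\qquad∎$$

*Proof of Theorem 1(i).* Take $\delta=c_0\delta_*$ with $c_0$ small, so that $\delta\le c_0\sqrt m$. Let $\mathsf u_x$ be the uniform law on $\{-x,x\}$.

*The row prior.* Put
$$x^2=\frac{2\delta}{qd_\Sigma}\le\frac1q,\qquad\nu=\varepsilon x^{-2}\mathsf u_x .$$
This is a row measure of mass $\lambda=d_\Sigma/(2p)\le1/2$. Since $\lambda e^{-\lambda}\le\Pr(w_e\ne0)\le\lambda$, Chebyshev's inequality shows that $W_\nu$ has between $pd_\Sigma/4$ and $pd_\Sigma$ nonzero entries with probability $1-o(1)$. On that event, $(q/p)\|W_\nu\|_F^2\ge\delta/2$.

The row part of $P$ is $\varepsilon\sum_eJ_x(a_e)$. Comparing coefficients with those of $J_{1/\sqrt q}$ and using (6) gives $N_2(J_x(a_e)-a_e^2/2)\le Cq\cdot qx^2$. Different pairs $e$ contribute orthogonal terms, so
$$N_2\Big(\varepsilon\sum_e\{J_x(a_e)-a_e^2/2\}\Big)\le C\delta^2/d_\Sigma.\tag{7}$$

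*The column priors.* Let $K=\lceil\log(ed_\Psi)\rceil$, $t_0=1/2$, and $t_j=j$ for $1\le j\le K$. The Lagrange weights $\gamma_j=\prod_{i\ne j}t_i^2/(t_i^2-t_j^2)$ satisfy
$$\sum_j\gamma_j=1,\qquad\sum_j\gamma_jt_j^{2l}=0\quad(1\le l\le K).$$
Wallis' product gives $0<\gamma_0\le\pi/2$, and for $j\ge1$,
$$|\gamma_j|=\frac2{4j^2-1}\,\frac{K!^2}{(K-j)!\,(K+j)!}\le j^{-2}e^{-j^2/(2K)}.$$
With $h_j=t_j/\sqrt{128Kp}$, it follows that $\sum_j|\gamma_j|e^{64ph_j^2}\le4$. By (C), $h_j\le p^{-1/4}$ for large $m$.

Let $\mu_0$ and $\mu_1$ be the positive and negative parts of $\varepsilon\sum_j\gamma_jh_j^{-2}\mathsf u_{h_j}$. Their masses are at most $C\delta K/q\le d_\Psi/(2q)$ for small $c_0$. They are thus column measures, and each $V_{\mu_i}$ has at most $qd_\Psi$ nonzero entries with probability $1-o(1)$.

The column part of $P$ is $\varepsilon\sum_f\sum_j\gamma_jJ_{h_j}(b_f)$. In $\sum_j\gamma_jJ_{h_j}(b_f)-b_f^2/2$, only powers $b_f^k$ with $k\ge2K+4$ survive. Since $N_2(b_f^k)=2^{-k}N_4(b_f^k)$, (6) gives
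$$N_2\Big(\varepsilon\sum_f\Big\{\sum_j\gamma_jJ_{h_j}(b_f)-b_f^2/2\Big\}\Big)\le C\delta\,4^{-K}\le C\delta/d_\Psi.\tag{8}$$

*Cancellation.* Because $\|TT^{\mathsf T}\|_F=\|T^{\mathsf T}T\|_F$,
$$2\sum_ea_e^2-2\sum_fb_f^2=\sum_j(T^{\mathsf T}T)_{jj}^2-\sum_u(TT^{\mathsf T})_{uu}^2 .$$
The first sum on the right has $q$ orthogonal terms, each of $N_2$ norm at most $Cp$. The second has $p$ orthogonal terms, each of norm at most $Cq$. Hence
$$N_2\Big(\frac\varepsilon2\sum_ea_e^2-\frac\varepsilon2\sum_fb_f^2\Big)\le C\delta/\sqrt m.\tag{9}$$

By (7)–(9), the bound in Lemma 2 is at most $Cc_0+o(1)$. With probability $1-o(1)$, the pair $(I,I+V_{\mu_0})$ satisfies (B) and $H_0$, and the pair $(I+W_\nu,I+V_{\mu_1})$ satisfies (B) and $H_1(\delta/2)$. Every test of these hypotheses therefore has risk at least $1-Cc_0-o(1)$. ∎

## Appendix B: Upper bounds

Constants may now depend on $M$ and $\eta$. Write $\Delta=\Delta_\Sigma$. We use the Gaussian Poincaré inequality $\mathrm{Var}\,f(X)\le M^2E\|\nabla f(X)\|_F^2$ and the following standard consequence of the Hermite expansion.

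**Lemma 3.** *Let $(Z_1,\dots,Z_k)$ be a Gaussian vector, divided into blocks, whose covariance has eigenvalues in $[M^{-2},M^2]$. For square-integrable, possibly vector-valued functions $f_l$,*
$$\mathrm{Var}\sum_lf_l(Z_l)\le M^4\sum_l\mathrm{Var}\,f_l(Z_l).$$

*Proof of Lemma 3.* Standardize each block. The joint covariance $R=(R_{ll'})$ then has identity diagonal blocks, and $R\preceq M^4I$. On the $r$th Hermite chaos, the covariance form is given by $R^{(r)}=(R_{ll'}^{\otimes r})$. A blockwise Kronecker product of positive semidefinite matrices is positive semidefinite, being a principal submatrix of their Kronecker product. Applied to $M^4I-R$ and $R^{(r-1)}$, this gives $R^{(r)}\preceq M^4I$. Now sum over $r\ge1$. ∎

The lemma also applies after conditioning on some rows or columns, because Schur complements retain the eigenvalue bounds.

We say that statistics in (3) *detect* a set of parameters if, for any prescribed error probability, the thresholds and then the constant defining the set can be chosen so that, for large $m$, both errors are below it.

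**Lemma 4.** *$T_1$ and $T_2$ together detect $\Delta\ge C\min\{\sqrt q,\ d_\Psi/\log(ed_\Psi)\}$.*

*Proof of Lemma 4.* We have $ET_1=\|\Sigma\|_F^2/p-1=\Delta/q$, and $\mathrm{Var}\,T_1\le C/q$ by Lemma 3. So $T_1$ detects $\Delta\ge C\sqrt q$. For $T_2$ we may thus assume $\omega^2\Delta\le q$. Note that $t=o(1)$ by (C).

*Mean.* Let $\lambda_u$ be the eigenvalues of $\Sigma$, and put $g(\Sigma)=\prod_u(1+t^2\lambda_u^2)^{-1/2}$. With $r=\psi_{jk}$, and since $t\lambda_u\le1$,
$$|Ee^{\mathrm it\xi_j^{\mathsf T}\xi_k}|=\prod_u\big[\{1+t^2\lambda_u^2(1+r)^2\}\{1+t^2\lambda_u^2(1-r)^2\}\big]^{-1/4}\le g(\Sigma).$$
The expectation equals $g(\Sigma)$ when $r=0$.

The function $\lambda\mapsto\log(1+t^2\lambda^2)$ has second derivative at least $t^2$ on $[0,M]$, and $\sum\lambda_u=p$. Hence $g(\Sigma)\le g_0e^{-\omega^2\Delta/(4q)}$. Also $Ee^{-t^2\|\xi_j\|^2/2}=\det(I+t^2\Sigma)^{-1/2}\ge g_0$, with equality at $\Sigma=I$. It follows that
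$$ET_2\ge-g_0\Big(1+\frac{4d_\Psi}q\Big)\ \text{ under }H_0,\qquad ET_2\le-g_0\Big(1+\frac{\omega^2\Delta}{8q}\Big)\ \text{ in general}.\tag{10}$$

*Variance.* The gradient of $T_2$ in $\xi=\xi_j$ is $2\{q(q-1)\}^{-1}\sum_{k\ne j}Y_k$, where
$$Y_k=-t\sin(t\xi^{\mathsf T}\xi_k)\xi_k+t^2e^{-t^2\|\xi\|^2/2}\xi .$$
Lemma 3 gives $E\,\mathrm{Var}(\sum_kY_k\mid\xi)\le Cq\omega^2$. Given $\xi$, the column $\xi_k$ is $N(r\xi,(1-r^2)\Sigma)$. So $E(Y_k\mid\xi)=G(r)$, where
$$G(r)=t^2e^{-t^2\|\xi\|^2/2}\xi-te^{-t^2(1-r^2)\xi^{\mathsf T}\Sigma\xi/2}\big\{r\sin(tr\|\xi\|^2)\xi+t(1-r^2)\cos(tr\|\xi\|^2)\Sigma\xi\big\}.$$
Directly from this formula,
$$\|G(r)-G(0)\|\le C|r|(t\|\xi\|+t^3\|\xi\|^3),\qquad\|G(0)\|\le t^2(1+t^2\|\xi\|^2)\|(\Sigma-I)\xi\| .$$
Since $\sum_k|\psi_{jk}|\le M\sqrt q$, we get $E\|\sum_kY_k\|^2\le C\omega^8q(1+\Delta)$. The Poincaré inequality then yields
$$\mathrm{Var}\,T_2\le C\omega^8(1+\Delta)/q^2 .$$

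Now $g_0\ge cd_\Psi^{-1/4}$, so $g_0d_\Psi\ge c\omega^4$. By (10) and Chebyshev's inequality, a large $C_2$ controls the error under $H_0$. Suppose that $\Delta\ge C'd_\Psi/\log(ed_\Psi)$ with $C'\ge32C_2$. Then $ET_2$ lies below the threshold by at least $g_0\omega^2\Delta/(16q)$. This is at least $cd_\Psi^{-1/4}\omega^{-2}\sqrt\Delta\ge c\sqrt{C'}$ standard deviations. ∎

For the other two statistics, let $\theta_{uv}=\sqrt q\,\sigma_{uv}$ for $u\ne v$ and $\theta_{uu}=0$. Define
$$Q=\sum_{u,v}\theta_{uv}^4,\qquad\tau_u=\frac1p\sum_v\theta_{uv}^2,\qquad B=\sum_u\tau_u^2 .$$
Then $\sum_u\tau_u=\Delta$ and $\tau_u\le M^2q/p$.

**Lemma 5.** *$T_3$ detects $Q\ge Cp(1+B)$.*

*Proof of Lemma 5.* Let $\varrho_j=\sigma_{u_ju_j'}$. Among the four values $|\theta_{uv}|$ joining the pairs $j\ne l$, let $r_{jl}$ be the largest and $r'_{jl}$ the second largest. Averaging over the pairing,
$$E\sum_j\varrho_j^2\le C,\qquad E\sum_{j\ne l}(r_{jl}r_{jl}')^2\le CpB+C\Big(\sum_u\tau_u\Big)^2\le CpB.$$
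The two middle terms come from entries that do and do not share an index. Entries within a pair, or meeting an unpaired row, carry an expected share $O(1/p)$ of $Q$. By Markov's inequality, outside an event of arbitrarily small probability,
$$\sum_j\varrho_j^2\le C,\qquad\sum_{j\ne l}(r_{jl}r'_{jl})^2\le CpB,\qquad Q/8\le\sum_{j\ne l}r_{jl}^4\le Q.$$
Fix such a pairing, and abbreviate $r=r_{jl}$ and $r'=r'_{jl}$.

*Mean.* The mean $c_{jl}=Eg_{jl}$ is a sum of the four $\theta_{uv}$ with coefficients in $\{\pm1,\mathrm i\}$. Hence $\mathrm{Re}\,c_{jl}^4\ge r^4-Cr^3r'$. Moreover,
$$Ez_jz_j^{\mathsf T}=2\mathrm i\varrho_j\Psi,\qquad Ez_jz_l^{\mathsf T}=c_{jl}\Psi/\sqrt q .$$
By Wick's formula, the $k$th cumulant of $g_{jl}$ is $q^{-k/2}\mathrm{tr}\,\Psi^k$ times a fixed homogeneous polynomial of degree $k$ in $(\varrho_j,\varrho_l,c_{jl}/\sqrt q)$. For $2\le k\le4$, its modulus is thus at most $C(r/\sqrt q+|\varrho_j|+|\varrho_l|)^k$. Expanding the fourth moment in cumulants and applying Young's inequality gives, for large $q$,
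$$\mathrm{Re}\,Eg_{jl}^4\ge r^4/2-C(rr')^2-C(\varrho_j^2+\varrho_l^2).$$
So $ET_3\ge Q/16-Cp(1+B)$, while $ET_3=0$ under $H_0$.

*Variance.* As $T_3$ is the real part of a holomorphic function,
$$\|\nabla T_3\|_F^2=\frac{64}q\sum_j\Big\|\sum_{l\ne j}g_{jl}^3z_l\Big\|^2 .$$
Each fixed moment of $g_{jl}-c_{jl}$ is bounded. Lemma 3 therefore gives
$$E\,\mathrm{Var}\Big(\sum_{l\neq j}g_{jl}^3z_l\ \Big|\ z_j\Big)\le Cq\sum_{l\neq j}(1+r_{jl}^6).$$

Put $w=z_j/\sqrt q$. Given $z_j$, write $z_l=a+\zeta$, where $\|a\|\le Cr\|w\|$ and $\zeta$ is centred Gaussian with $E\zeta\zeta^{\mathsf T}=\beta\Psi$ and $|\beta|\le C(|\varrho_l|+r^2/q)$. With $\alpha=w^{\mathsf T}a$ and $s=\beta w^{\mathsf T}\Psi w$, Gaussian integration by parts gives
$$E(g_{jl}^3z_l\mid z_j)=(\alpha^3+3\alpha s)a+3(\alpha^2+s)\beta\Psi w .$$
Its norm is at most $C(1+\|w\|)^7(r^4+\varrho_l^2)$. Summing over $l$ and $j$ and using the Poincaré inequality,
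$$\mathrm{Var}\,T_3\le C\big(p^2+Q^{3/2}+Q^2/q\big).$$
Chebyshev's inequality completes the proof. ∎

**Lemma 6.** *$T_1$ and $T_4$ together detect $B\ge C$.*

*Proof of Lemma 6.* If $p\ge q^2$, then $B\le M^4$ and the claim is vacuous for large $C$. Otherwise, put $b=\mathrm{tr}\,\Psi^2/q$ and $F_u=\sum_{v\ne u}\sigma_{uv}^2\le M^2$.

Given $x_u$, the vector $(x_u^{\mathsf T}x_v)_{v\ne u}$ is Gaussian, with means $\sigma_{uv}\|x_u\|^2$ and covariances $(\sigma_{vv'}-\sigma_{uv}\sigma_{uv'})x_u^{\mathsf T}\Psi x_u$. Hence $E\,\mathrm{Var}(y_u\mid x_u)\le C(1+\tau_u)/p$, and
$$E(y_u\mid x_u)=\frac{x_u^{\mathsf T}\Psi x_u}q+\frac{F_u\|x_u\|^4-(1+F_u)x_u^{\mathsf T}\Psi x_u}{pq}.$$
The first term has variance $2\,\mathrm{tr}\,\Psi^4/q^2$. The second has standard deviation at most $C(\tau_u+1/p)/\sqrt q$. Taking expectations,
$$Ey_u=(1-1/p)b+(1+b/q)\tau_u .$$

*The case $p\le q$.* Here $\mathrm{Var}\,y_u\le C(1+\tau_u^2)/p$. Also $E\hat b=b$, and $\mathrm{Var}\,\hat b\le C/p$ by Lemma 3. The triangle inequality gives
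$$E\{\sqrt{T_4}-(1+b/q)\sqrt B\}^2\le C(1+B/p),$$
which proves the claim.

*The case $q<p<q^2$.* Since $\tau_u\le M^2q/p$, we now have $\mathrm{Var}\,y_u=2\,\mathrm{tr}\,\Psi^4/q^2+O(1/p)$. For fixed $w\in\mathbb R^p$,
$$pq\sum_uw_uy_u=\mathrm{tr}\{\mathrm{diag}(w)(XX^{\mathsf T})^2\}-\sum_uw_u\|x_u\|^4 .$$
Differentiating gives $\|\sum_uw_u\nabla y_u\|_F\le\Lambda\|w\|$, where $\Lambda=8\|X\|^2\max_u\|x_u\|/(pq)$. Standard Gaussian norm bounds give $E\Lambda^4\le C/q^2$. In particular, $p\,\mathrm{Var}\,\bar y\le C/q$.

Let $S=\sum_u(y_u-\bar y)^2$ and $D=\sum_u(\tau_u-\Delta/p)^2$. Then
$$ES=2pq^{-2}\,\mathrm{tr}\,\Psi^4+(1+b/q)^2D+O(1).$$
The Poincaré inequality gives $\mathrm{Var}\,S\le CE(\Lambda^2S)\le Cq^{-1}(ES^2)^{1/2}$. Solving this inequality, $\mathrm{Var}\,S\le C(1+ES)/q\le C(1+D)$.

Next let $Z=\widehat\Psi-\Psi$. Its entries have fourth moments $O(p^{-2})$, and $E\|Z\|^4\le C$. Therefore
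$$E|\mathrm{tr}\,\widehat\Psi^4-\mathrm{tr}\,\Psi^4|\le4E|\mathrm{tr}(\Psi^3Z)|+CE\{(1+\|Z\|)^2\|Z\|_F^2\}\le C\Big(\sqrt{\frac qp}+\frac{q^2}p\Big)\le\frac{Cq^2}p.$$
Altogether, $E|T_4-(1+b/q)^2D|\le C\sqrt{1+D}$, so $T_4$ detects $D\ge C$.

Finally, $B=D+\Delta^2/p\le D+\Delta^2/q$. If $B$ is large, then either $D$ or $\Delta/\sqrt q$ is large, and $T_1$ detects the latter. ∎

*Proof of Theorem 1(ii).* Lemma 4 covers the last two terms of (2). Suppose that $\Delta\ge C\sqrt{d_\Sigma}$. By the Cauchy–Schwarz inequality,
$$Q\ge\frac{(p\Delta)^2}{pd_\Sigma}\ge C^2p.$$
If $B$ exceeds the constant in Lemma 6, that lemma applies. Otherwise Lemma 5 applies, once $C$ is large enough. A union bound over the four statistics controls the error under $H_0$. ∎

## Appendix C: Replication and attribution

*Proof of Proposition 1.* Let $F=\|\Sigma-I\|_F^2$, let $A_k$ be the off-diagonal part of $X_kX_k^{\mathsf T}/q$, and put $U=\mathrm{tr}(A_1A_2)$. Then $EU=F$ and $E\|A_k\|_F^2\le F+Cp^2/q$. For fixed symmetric $A$ with zero diagonal, $\mathrm{Var}\,\mathrm{tr}(AA_k)\le C\|A\|_F^2/q$. Conditioning on $X_2$ gives $\mathrm{Var}\,U\le C(F/q+p^2/q^2)$. Thresholding $U$ therefore detects $F\ge Cp/q$.

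For the lower bound, take $\Psi=I$, so that the data form one $p\times nq$ matrix with independent columns. Apply Lemma 2 with $nq$ in place of $q$, the row prior of Appendix A, $\mu_0=\mu_1=0$, and a small constant $\delta$. By (6), $N_2(P)\le C\delta$. With probability $1-o(1)$, the prior satisfies (B) and $\Delta_\Sigma\ge\delta/(2n)$. ∎

*Proof of Theorem 2.* For the lower bound, take $\delta=c_0\sqrt d\le c_0\sqrt m$. Use the row prior of Appendix A, let $\mu_1=0$, and let $\mu_0=\varepsilon y^{-2}\mathsf u_y$ with $y^2=2\delta/(pd_\Psi)$. With probability $1-o(1)$, the two priors satisfy (B) together with $H_{\rm row}(\delta/2)$ and $H_{\rm col}(\delta/2)$, respectively. By (7), its transposed version and (9),
$$N_2(P)\le C(\delta^2/d+\delta/\sqrt m)\le Cc_0 .$$
Lemma 2 gives the claim.

For the upper bound, apply Theorem 1(ii) to $X$ if $d_\Sigma\le d_\Psi$, and to $X^{\mathsf T}$ otherwise.

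For the last assertion, note that two disjoint blocks of $\lfloor q/2\rfloor$ columns are independent copies whenever $\Psi=I$. The statistic $U$ computed from them separates $\Gamma=I$ from $H_{\rm row}(C)$. Its transposed version separates $\Gamma=I$ from $H_{\rm col}(C)$. Reject when either test rejects. ∎

## References

Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* **19**, 2359–2388.

Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *Ann. Statist.* **47**, 93–126.

Chen, X. and Liu, W. (2018). Testing independence with high-dimensional correlated samples. *Ann. Statist.* **46**, 866–894.

Comminges, L., Collier, O., Ndaoud, M. and Tsybakov, A. B. (2021). Adaptive robust estimation in sparse vector model. *Ann. Statist.* **49**, 1347–1377.

Dickey, J. M. (1967). Matricvariate generalizations of the multivariate $t$ distribution and the inverted multivariate $t$ distribution. *Ann. Math. Statist.* **38**, 511–518.

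Efron, B. (2009). Are a set of microarrays independent of each other? *Ann. Appl. Statist.* **3**, 922–942.

He, Y., Xu, G., Wu, C. and Pan, W. (2021). Asymptotically independent U-statistics in high-dimensional testing. *Ann. Statist.* **49**, 154–181.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *J. Am. Statist. Assoc.* **102**, 495–506.

Leng, C. and Pan, G. (2018). Covariance estimation via sparse Kronecker structures. *Bernoulli* **24**, 3833–3863.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221–253.

Muralidharan, O. (2010). Detecting column dependence when rows are correlated and estimating the strength of the row correlation. *Electron. J. Statist.* **4**, 1527–1546.

Pan, G., Gao, J. and Yang, Y. (2014). Testing independence among a large number of high-dimensional random vectors. *J. Am. Statist. Assoc.* **109**, 600–612.

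Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389–434.
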